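\documentclass[10pt,a4paper]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Alg}{\textnormal{CEC}(\mathcal{T})}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\underline{\textbf{Step #1:}} (#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Minimal Expected Regret\\ in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit $\Alg$, the anytime certainty-equivalence regulator of Jedra and Proutiere for a linear system with state dimension $d_x$ and input dimension $d_u$. Its expected regret is (i) $\widetilde O((d_x+d_u)\sqrt{d_xT})$ if both system matrices $A$ and $B$ must be learnt, (ii) $\widetilde O(d_x^2)\log T$ if $B$ is given, and (iii) $\widetilde O(d_x(d_x+d_u))\log T$ if $A$ is given and the optimal gain has full row rank. We derive all three bounds from one short, self-contained argument. The algorithm and the assumptions are unchanged, and the exponent of the norm of the Riccati solution in the leading constants drops from $9.5$ to $6$.

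The argument rests on a deterministic fact: for some $\beta>1$, the hysteresis rule of the algorithm switches at most twice between times $m$ and $m^\beta$. This fact yields both the excitation of the system and the abandonment of the fallback controller. The regret can then be bounded one round at a time.
\end{abstract}

\section{Introduction}

In the online Linear Quadratic Regulator (LQR) problem, a learner steers the system $x_{t+1}=Ax_t+Bu_t+\eta_t$ without knowing $A$, or $B$, or either. Its regret is the quadratic cost it pays in excess of the optimal long-run cost. The natural strategy is certainty equivalence: estimate the matrices by least squares and act as if the estimates were exact. Bounding its \emph{expected} regret is delicate, because a rare bad estimate can make the state explode, and because the data depend on all earlier estimates.

Jedra and Proutiere \cite{JP} obtained such bounds for an algorithm, $\Alg$, that does not know the horizon and may update its controller in every round. Their analysis treats three scenarios separately. For each scenario and each confidence level, it builds an event on which the whole trajectory behaves well after a burn-in time, and it then integrates over the confidence level. The published paper has 88 pages.

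\medskip\noindent
{\bf Contributions.} We prove Theorems 1--3 of \cite{JP} together, in a few pages, from textbook facts only. The savings have three sources.
\begin{itemize}
\item[(i)] \emph{We count switches} (Lemma \ref{lem:switch}). The count replaces the probabilistic analysis of the times at which the fallback controller is left and re-entered. It also reduces the spectral analysis of the covariates to one scalar inequality.
\item[(ii)] \emph{We bound each round separately.} Round $t$ costs the squared distance from $u_t$ to the optimal input, and events of probability $t^{-q}$, for large $q$, can be discarded. We need no time-varying value function and no integration over confidence levels.
\item[(iii)] \emph{We compare Riccati solutions directly} (Lemma \ref{lem:riccati}). The resulting bound is sharper than the one imported in \cite{JP}, so crude estimates suffice everywhere else.
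\end{itemize}

\section{Related Work}

Earlier work bears on this paper in two ways: through its regret bounds, and through its techniques.

Regret of order $\sqrt T$, up to logarithms and with high probability, was obtained by optimism in \cite{AS,CKM} and by certainty equivalence in \cite{MTR,SF}. Lower bounds appear in \cite{Lai,SF}. Regulators that update in every round are analyzed in probability in \cite{WJ} and almost surely in \cite{LM}. Expected regret $O(\log^2T)$ is proved under structural assumptions in \cite{CCK,LRM,VZL}. Liu \cite{Liu} obtains $O(\log T)$ near a known nominal model, using doubling epochs. These papers study other algorithms, and their results do not contain the theorems of \cite{JP}. The original proof of those theorems is the only one we know.

From \cite{JP} we keep the order of the argument: polynomial growth, weak excitation, consistency, full excitation, and finally commitment to certainty equivalence. We also keep their way of forcing weak excitation through the eigenvalue test, and their use of a regularizer of order $t$ to avoid a second logarithm. Deducing stability from a bound on the number of hysteresis switches is a classical idea in supervisory control \cite{HLM}. Lu and Mo \cite{LM} treat the learnt input as a bounded disturbance of a stable loop, as we do in Lemma \ref{lem:growth}, and they prove super-polynomial tails for the last use of a fallback controller. Our eigenvalue bound follows the scheme of \cite{SMT}, a scalar lower tail followed by a net; see also \cite{Zie}. Lemma \ref{lem:lse} is the standard self-normalized bound \cite{PKL,APS}. Lemma \ref{lem:riccati} uses a relaxed Bellman inequality in the spirit of \cite{LR}. The regret identity \eqref{eq:regret} is classical, and versions of it are used in \cite{SF,Liu}.

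\section{Preliminaries and Assumptions}

{\bf The LQR problem.} Let $x_0=0$ and $x_{t+1}=Ax_t+Bu_t+\eta_t$, with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_P^2=x^\top Px$. As in \cite{JP}, the cost of a round is normalized to $\|x_t\|_Q^2+\|u_t\|^2$ with $Q\succeq I$. We use the following facts about a stabilizable pair $(A,B)$; see \cite{Ber}. The least total cost of the noiseless system started at $x$ is $\|x\|_{P_\star}^2$, where $P_\star$ is the positive definite solution of the Riccati equation. With $H=I+B^\top P_\star B$, the optimal gain is $K_\star=-H^{-1}B^\top P_\star A$, and for all $x,u$,
\begin{equation}\label{eq:bellman}
\|x\|_Q^2+\|u\|^2+\|Ax+Bu\|_{P_\star}^2=\|x\|_{P_\star}^2+\|u-K_\star x\|_H^2 .
\end{equation}
In particular, with $L=A+BK_\star$,
\begin{equation}\label{eq:lyap}
P_\star=L^\top P_\star L+Q+K_\star^\top K_\star .
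\end{equation}

\noindent
{\bf Assumptions.} These are the assumptions of \cite{JP}. The learner is given $K_\circ$ such that $A+BK_\circ$ has spectral radius less than one. The $\eta_t$ are i.i.d.\ with mean zero and identity covariance. They are $\sigma^2$-sub-gaussian, that is, $\E e^{v^\top\eta_t}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. This forces $\sigma\ge1$.

\medskip\noindent
{\bf Regret.} The optimal average cost is $\tr P_\star$, and the regret is
\[
R_T=\sum_{t=1}^T\big(\|x_t\|_Q^2+\|u_t\|^2\big)-T\tr P_\star .
\]
In Scenario I both $A$ and $B$ are unknown. In Scenario II one of them is known. When $A$ is known, we assume that $\mu_\star^2=\min(\lambda_{\min}(K_\star K_\star^\top),1)$ is positive.

\medskip\noindent
{\bf Probabilistic facts.} A real $s^2$-sub-gaussian variable $X$ satisfies $\E X^4\le16s^4$ and $\E e^{X^2/(4s^2)}\le\sqrt2$. The unit sphere of $\mathbb R^k$ has a $\delta$-net with at most $(1+2/\delta)^k$ points. See \cite[Chapters 2 and 5]{Wai}.

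\section{The $\Alg$ Algorithm}

We restate the algorithm of \cite{JP} in a notation common to the three scenarios. The table defines the covariate $y_t$, the input perturbations $\xi_t$ and $\nu_t$, and a threshold $\phi_t$. Here $\sigma_t^2=\sigma^2\sqrt{d_x/t}$. The $\xi_t$ are independent of each other and of the noise, and $\xi_0=0$.
\[
\begin{array}{l|cccc}
 & y_t & \xi_t & \nu_t & \phi_t\\ \hline
\text{Scenario I} & (x_t,u_t) & \mathcal N(0,\sigma_t^2I) & \xi_t & t^{1/4}\\
\text{Scenario II -- $B$ known} & x_t & 0 & 0 & 0\\
\text{Scenario II -- $A$ known} & u_t & \mathcal N(0,I) & 0 & t^{1/2}
\end{array}
\]
The cumulative covariates matrix is $V_t=\sum_{s<t}y_sy_s^\top$. We let $\F_t$ be generated by $\eta_0,\dots,\eta_{t-1}$ and $\xi_0,\dots,\xi_t$.

\medskip\noindent
{\bf Estimates and updates.} Let $\widehat\Theta_n$ be the least squares estimate of $\Theta=[A\ B]$ from the transitions $s=0,\dots,n-1$, with any known block set to its true value. Put $\eps_n=\|\widehat\Theta_n-\Theta\|$. If $V_n$ is invertible, then
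\begin{equation}\label{eq:error}
\eps_n=\Big\|V_n^{-1}\sum_{s<n}y_s\eta_s^\top\Big\| .
\end{equation}
The update times $\mathcal T=(t_k)_{k\ge1}$ are fixed integers such that, for some $C>1$,
\begin{equation}\label{eq:lazy}
t_k<t_{k+1}\le Ct_k\qquad\text{for all }k\ge1 .
\end{equation}
For $t_k\le t<t_{k+1}$, the gain $K_t$ is the optimal gain of $\widehat\Theta_{n(t)}$, where $n(t)=t_k$ if $B$ is known and $n(t)=t_k-1$ otherwise. We set $K_t=0$ before $t_1$. If the estimate is not stabilizable, any default gain determined by the same data may be used.

\medskip\noindent
{\bf Hysteresis switching.} Let $\gamma>0$, $S_t=\sum_{s\le t}\|x_s\|^2$ and $\ell_{-1}=0$. Set
\[
\ell_t=\begin{cases}0&\text{if }S_t>\sigma^2d_x\,t^{1+\gamma},\\ 1&\text{if }S_t<\sigma^2d_x\,t^{1+\gamma/2},\\ \ell_{t-1}&\text{otherwise.}\end{cases}
\]

\noindent
{\bf Inputs.} We say that round $t$ \emph{passes the tests} if $\|K_t\|^2\le t^\gamma$ and $\lambda_{\min}(V_t)\ge\phi_t$. The input is
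\[
u_t=\begin{cases}K_tx_t+\nu_t&\text{if $\ell_t=1$ and round $t$ passes the tests (a \emph{CE round})},\\ K_\circ x_t+\xi_t&\text{otherwise (a \emph{fallback round}).}\end{cases}
\]

\section{Regret Guarantees}

Write $p=\|P_\star\|$. As in \cite{JP}, let $\mathcal G_\circ=\sum_{s\ge0}\|(A+BK_\circ)^s\|$, $C_B=\max(\|B\|,1)$, $C_K=\max(\|K_\circ\|,\|K_\star\|,1)$ and $C_\circ=\max(\|A\|,\|B\|,\|BK_\circ\|,\|K_\circ\|,1)$. Let $d=d_x$ if $B$ is known, and $d=d_x+d_u$ otherwise. Let $\mu=\mu_\star$ if $A$ is known, and $\mu=1$ otherwise. We collect the parameters of the problem in
\[
\Pi=e\,\sigma\,d\,\mathcal G_\circ\,C_\circ\,p\,\mu^{-1}.
\]
Every factor is at least $1$. By \eqref{eq:lyap}, $\|K_\star\|^2\le p$, so $C_K\le\Pi/e$. The symbol $\lesssim$ hides a universal constant. The letter $M$ denotes a power $(Ct_1\Pi)^c$ whose exponent depends only on $\gamma$ and may change from one occurrence to the next.

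\subsection{Expected regret upper bounds}

The following bounds hold for every $\gamma>0$, every $\mathcal T$ satisfying \eqref{eq:lazy}, and every $T\ge1$.

\begin{theorem}[Scenario I]\label{th:I}
Under $\Alg$,
\[
\E R_T\lesssim C\,C_K^2\,p^6\,(d_x+d_u)\sqrt{d_xT}\,\log T+\sigma^2C_B^2\,p\,d_u\sqrt{d_xT}+M .
\]
\end{theorem}

\begin{theorem}[Scenario II -- $B$ known]\label{th:B}
Under $\Alg$,
\[
\E R_T\lesssim C\sigma^2p^6\log(\Pi)\,d_x^2\log T+M .
\]
\end{theorem}

\begin{theorem}[Scenario II -- $A$ known]\label{th:A}
If $K_\star K_\star^\top\succ0$, then under $\Alg$,
\[
\E R_T\lesssim C\sigma^2p^6\mu_\star^{-2}\log(\Pi)\,d_x(d_x+d_u)\log T+M .
\]
\end{theorem}

These statements imply Theorems 1--3 of \cite{JP}, where $\gamma$, $C$ and $t_1$ are treated as constants. The leading constants there are $\sigma^2C_K^2C_B^2p^{9.5}$, $\sigma^2p^{9.5}$ and $\sigma^2p^{9.5}\mu_\star^{-2}$, each multiplied by a factor of order $\log^2\Pi$. The additive terms are polynomial in the same parameters as ours; note that $d_u\le d_x$ in Theorem \ref{th:A}. After their Theorem 1, Jedra and Proutiere also announce a refinement for $\mathcal T=\{2^k\}$. It is not part of the theorems, and we do not address it.

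\subsection{Outline of the regret analysis}

``For large $t$'' will mean ``for all $t\ge M$''. Adapting a term from random matrix theory \cite{Tao}, we say that events $\mathcal A_t$ hold \emph{with overwhelming probability} (w.o.p.) if for every $q>0$ there is $c=c(q,\gamma)$ such that
\[
\Pr(\mathcal A_t^c)\le(Ct_1\Pi)^c\,t^{-q}\qquad\text{for all }t\ge1 .
\]
Only large $t$ matter in this definition, and it is preserved by intersecting two families of events. Moreover, for any $a>0$ that depends only on $\gamma$,
\begin{equation}\label{eq:rule}
\text{if $\mathcal A_t$ holds w.o.p., then so does }\textstyle\bigcap_{s\ge t^a}\mathcal A_s ,
\end{equation}
because $\sum_{s\ge t^a}s^{-q/a-2}\le2t^{-q}$. By \eqref{eq:lazy}, $t\ge n(t)\ge t/(2C)\ge\sqrt t$ for large $t$.

\medskip\noindent
{\bf Step 1. Counting switches.} Call $s$ a \emph{switch} if $\ell_s\ne\ell_{s-1}$, and let $\beta=(1+\gamma)/(1+\gamma/2)>1$.

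\begin{lemma}\label{lem:switch}
On every trajectory and for every real $m\ge1$, the interval $[m,m^\beta]$ contains at most two switches.
\end{lemma}

\begin{proof}
Among three consecutive switches, there is a switch to $0$ at some time $i$ followed by a switch to $1$ at some time $j$. Then $\sigma^2d_x\,i^{1+\gamma}<S_i\le S_j<\sigma^2d_x\,j^{1+\gamma/2}$, so $j>i^\beta$.
\end{proof}

\noindent
{\bf Step 2. Excitation and consistency.} Call a gain $K$ \emph{accurate} if $\|H^{1/2}(K-K_\star)\|\le\mu/(4p)$. Since $H\succeq I$, an accurate gain satisfies $\|K-K_\star\|\le\mu/4$ and $\|K\|\le2C_K$. The excitation supplied by one round is measured by the non-increasing sequence
\[
\kappa_t=\frac{\sigma_t^2}{9C_K^2}\ \ \text{(Scenario I)},\qquad \kappa_t=1\ \ \text{($B$ known)},\qquad \kappa_t=\frac{\mu^2}{4}\ \ \text{($A$ known)}.
\]
Put $\lambda_t=t\kappa_t/50$. For large $t$ we have $\sigma_t\le1$, $\kappa_t\le1$ and $\lambda_t\ge\max(\phi_t,t^{1/4})$.

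\begin{proposition}\label{prop:excite}
W.o.p., $V_t\succeq\lambda_tI$, round $t$ passes the tests, and
\begin{equation}\label{eq:gain}
\|H^{1/2}(K_t-K_\star)\|\le9p^{3/2}\eps_{n(t)}\le\mu/(4p).
\end{equation}
In particular, $K_t$ is accurate w.o.p.
\end{proposition}

\noindent
{\bf Step 3. Commitment.} Once the tests are passed, the algorithm alternates between two stable modes. By Lemma \ref{lem:switch}, it does so too rarely to destabilize the system.

\begin{proposition}\label{prop:commit}
Let $U_t=\sum_{s\le t}(\|x_s\|^2+\|u_s\|^2)$. W.o.p., $t$ is a CE round and $U_t\le\Pi^{11}t$.
\end{proposition}

\noindent
{\bf Step 4. Summation.} The expected regret of round $t$ is then of order $\log(\Pi/\kappa_t)/(t\kappa_t)$, plus the cost of the perturbation $\nu_t$. Summing over $t$ gives the three theorems.

\medskip
Section \ref{sec:spectrum} proves Proposition \ref{prop:excite}, Appendix \ref{app:regret} carries out Step 4, and Appendix \ref{app:commit} proves Proposition \ref{prop:commit}. Appendices \ref{app:lse}--\ref{app:control} contain four auxiliary lemmas, none of which uses the propositions.

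\section{Spectrum of the Cumulative Covariates Matrix}\label{sec:spectrum}

\subsection{A scalar lower tail}

\begin{lemma}\label{lem:tail}
Let $Y_1,\dots,Y_n$ be an adapted real sequence and let $\kappa>0$. Suppose that, given the past, $Y_s$ has variance $\tau_s^2\ge\kappa$ and is $\sigma^2\tau_s^2$-sub-gaussian after centering. Then
\[
\Pr\Big(\sum_{s=1}^nY_s^2\le n\kappa/8\Big)\le e^{-n/(128\sigma^4)} .
\]
\end{lemma}

\begin{proof}
Condition on the past, and let $Y_s'$ be an independent copy of $Y_s$. The variable $D=(Y_s-Y_s')/(\sqrt2\,\tau_s)$ has mean $0$ and variance $1$, and is $\sigma^2$-sub-gaussian. Also $Y_s^2+(Y_s')^2\ge\kappa D^2$. With $\theta=1/(16\sigma^4)$,
\[
\big(\E e^{-\theta Y_s^2/\kappa}\big)^2\le\E e^{-\theta D^2}\le1-\theta+\tfrac12\theta^2\,\E D^4\le1-\theta/2\le e^{-\theta/2}.
\]
By the tower rule, $\E\exp(-\theta\sum_sY_s^2/\kappa)\le e^{-n\theta/4}$. Markov's inequality gives the bound $e^{-n\theta/8}$.
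\end{proof}

\subsection{Application to the three scenarios}

We cannot apply Lemma \ref{lem:tail} directly to $v^\top y_s$. The indicator $\ell_s$ depends on $x_s$, so the gain applied in round $s$ need not be independent of $\eta_{s-1}$. Lemma \ref{lem:switch} removes this obstacle, because it provides a long block on which $\ell_s$ is constant.

\begin{proof}[Proof of Proposition \ref{prop:excite}]
Call round $s$ \emph{tame} if it is a fallback round or $K_s$ is accurate. When $B$ is known, call every round tame. We first show that, w.o.p.,
\begin{equation}\label{eq:tame}
\text{if all rounds in $[t/2,t)$ are tame, then }V_t\succeq\lambda_tI .
\end{equation}

\step{1}{Freezing the indicator}
For $i\in\{0,1\}$, let $y_s^i$ be the covariate formed from the actual state $x_s$ and the input
\[
\begin{cases}K_sx_s+\nu_s&\text{if $i=1$, round $s$ passes the tests, and $K_s$ is accurate},\\ K_\circ x_s+\xi_s&\text{otherwise.}\end{cases}
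\]
If round $s$ is tame and $\ell_s=i$, then $y_s^i=y_s$. When $B$ is known, $y_s^i=x_s$. In the other two scenarios, $K_s$ and $V_s$ are $\F_{s-1}$-measurable, and hence so is the choice between the two cases above.

Fix a unit vector $v$. Given $\F_{s-1}$, the variable $v^\top y_s^i$ is therefore an affine function of the independent vectors $\eta_{s-1}$ and $\xi_s$. If its variance is $\tau^2$, it is $\sigma^2\tau^2$-sub-gaussian after centering. We check that $\tau^2\ge\kappa_t$ for large $t$ and $s\in[t/2,t)$.
\begin{itemize}
\item If $B$ is known, then $\tau^2=1$.
\item If $A$ is known, then $\tau=\|K_s^\top v\|\ge\mu-\mu/4$ in the first case, and $\tau\ge1$ in the second.
\item In Scenario I, write $v=(v_1,v_2)$ and let $K$ be the chosen gain, so that $\|K\|\le2C_K$. Then $\tau^2=\|v_1+K^\top v_2\|^2+\sigma_s^2\|v_2\|^2$. Since $\sigma_t\le\min(1,\sigma_s)$,
\[
1=\|v_1\|^2+\|v_2\|^2\le2\|v_1+K^\top v_2\|^2+(8C_K^2+1)\|v_2\|^2\le9C_K^2\tau^2/\sigma_t^2 .
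\]
\end{itemize}

\step{2}{Proof of \eqref{eq:tame}}
Fix three disjoint blocks of $n=\lfloor t/6\rfloor$ consecutive rounds in $[t/2,t)$. Let $b=3+2\gamma$, and fix a $t^{-b}$-net $\mathcal N$ of the unit sphere with at most $(3t^b)^d$ points. By Lemma \ref{lem:tail}, outside an event of probability at most $6(3t^b)^de^{-n/(128\sigma^4)}$, and thus w.o.p.,
\[
\sum_{s\in\mathcal I}(v^\top y_s^i)^2\ge n\kappa_t/8\qquad\text{for each block $\mathcal I$, each $i\in\{0,1\}$ and each }v\in\mathcal N .
\]
By Lemma \ref{lem:growth}, we also have $\|V_t\|\le U_t\le t^b$ w.o.p.

For large $t$ we have $t\le(t/2)^\beta$. By Lemma \ref{lem:switch}, one of the blocks contains no switch, so $\ell_s$ equals some constant $i$ on it. If all rounds are tame, then $y_s=y_s^i$ on this block. Hence $v^\top V_tv\ge n\kappa_t/8$ for all $v\in\mathcal N$. Passing from the net to the sphere costs at most $2t^{-b}\|V_t\|\le2$, and $n\kappa_t/8-2\ge\lambda_t$ for large $t$. This proves \eqref{eq:tame}.

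\step{3}{Bootstrapping}
For large $t$, \eqref{eq:tame} implies $\lambda_{\min}(V_t)\ge(t/2)^{1/4}$. This is immediate when $B$ is known. In the other scenarios, if the inequality failed, we would have $\lambda_{\min}(V_s)<\phi_s$ for all $s\in[t/2,t)$. All these rounds would be fallback rounds, hence tame, and \eqref{eq:tame} would give $\lambda_{\min}(V_t)\ge\lambda_t\ge t^{1/4}$, a contradiction.

Apply Lemma \ref{lem:lse} at time $t$ with $\lambda=1$. W.o.p.\ its variable $Z$ is at most $t^{1/8}$ and $\|V_t\|\le t^b$, so that $\eps_t^2\le Mt^{-1/8}$. By \eqref{eq:rule}, $\eps_{n(t)}\le\mu/(36p^{5/2})$ w.o.p., and Lemma \ref{lem:riccati} gives \eqref{eq:gain}.

By \eqref{eq:rule} again, all rounds in $[t/2,t)$ are tame w.o.p., so \eqref{eq:tame} gives $V_t\succeq\lambda_tI$. The tests are then passed, because $\lambda_t\ge\phi_t$ and $\|K_t\|^2\le4C_K^2\le t^\gamma$ for large $t$.
\end{proof}

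\section{Conclusion}

The three expected regret bounds for $\Alg$ follow from one argument, in which the scenarios differ essentially through the excitation level $\kappa_t$. All we needed from the hysteresis rule is that it caps the state in CE rounds, switches rarely, and allows certainty equivalence once $S_t$ grows linearly. We have not optimized the exponent of $p$. It would be interesting to know whether an equally short argument gives the rate $d_u\sqrt{d_xT}$ of \cite{SF} for every schedule $\mathcal T$ when $d_u$ is much smaller than $d_x$.

\begin{thebibliography}{SMT+18}
\small
\bibitem[APS11]{APS} Y.~Abbasi-Yadkori, D.~P\'al and Cs.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[AS11]{AS} Y.~Abbasi-Yadkori and Cs.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem[Ber17]{Ber} D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, Vol.~I, 4th edition. Athena Scientific, 2017.
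\bibitem[CCK20]{CCK} A.~Cassel, A.~Cohen and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. \emph{ICML}, 2020.
\bibitem[CKM19]{CKM} A.~Cohen, T.~Koren and Y.~Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. \emph{ICML}, 2019.
\bibitem[HLM00]{HLM} J.~P. Hespanha, D.~Liberzon and A.~S. Morse. Bounds on the number of switchings with scale-independent hysteresis: applications to supervisory control. \emph{IEEE CDC}, 2000.
\bibitem[JP22]{JP} Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. \emph{AISTATS}, PMLR 151:10234--10321, 2022. We follow the version arXiv:2109.14429.
\bibitem[Lai86]{Lai} T.~L. Lai. Asymptotically efficient adaptive control in stochastic regression models. \emph{Advances in Applied Mathematics}, 7(1):23--45, 1986.
\bibitem[Liu26]{Liu} Z.~Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
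\bibitem[LM23]{LM} Y.~Lu and Y.~Mo. Almost surely $\sqrt T$ regret bound for adaptive LQR. arXiv:2301.05537, 2023.
\bibitem[LR06]{LR} B.~Lincoln and A.~Rantzer. Relaxing dynamic programming. \emph{IEEE Transactions on Automatic Control}, 51(8), 2006.
\bibitem[LRM24]{LRM} B.~Lee, A.~Rantzer and N.~Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. \emph{L4DC}, 2024.
\bibitem[MTR19]{MTR} H.~Mania, S.~Tu and B.~Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.
\bibitem[PKL04]{PKL} V.~H. de la Pe\~na, M.~J. Klass and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 2004.
\bibitem[SF20]{SF} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.
\bibitem[SMT+18]{SMT} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
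\bibitem[Tao12]{Tao} T.~Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.
\bibitem[VZL26]{VZL} L.~Vignola, M.~Zeilinger and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
\bibitem[Wai19]{Wai} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem[WJ22]{WJ} F.~Wang and L.~Janson. Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics. arXiv:2202.05799, 2022.
\bibitem[Zie22]{Zie} I.~Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508, 2022.
\end{thebibliography}

\appendix

\section{Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorems \ref{th:I}, \ref{th:B} and \ref{th:A}]
Let $\Delta_t=\|u_t-K_\star x_t\|_H^2$. All expectations below are finite by Lemma \ref{lem:growth}.

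\step{1}{Reduction to one round}
We have $\E\|x_{t+1}\|_{P_\star}^2=\E\|Ax_t+Bu_t\|_{P_\star}^2+\tr P_\star$ and $x_1=\eta_0$. Summing \eqref{eq:bellman} along the trajectory gives
\begin{equation}\label{eq:regret}
\E R_T=\sum_{t=1}^T\E\Delta_t+\tr P_\star-\E\|x_{T+1}\|_{P_\star}^2\le\sum_{t=1}^T\E\Delta_t+M .
\end{equation}
Since $\Delta_t\le MU_t$, Lemma \ref{lem:growth} gives $(\E\Delta_t^2)^{1/2}\le Mt^b$. The rounds that are not large therefore contribute at most $M$ in total.

Fix a large $t$. Let $\mathcal E_t$ be the event that the conclusions of Propositions \ref{prop:excite} and \ref{prop:commit} hold at all times $s\ge\sqrt t$. It holds w.o.p.\ by \eqref{eq:rule}. Taking $q=2b+4$ and using the Cauchy--Schwarz inequality, we get $\E[\Delta_t1_{\mathcal E_t^c}]\le Mt^{-2}$. On $\mathcal E_t$ we have $u_t=K_tx_t+\nu_t$, so \eqref{eq:gain} gives, with $n=n(t)$,
\begin{equation}\label{eq:round}
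\Delta_t\lesssim p^3\eps_n^2\|x_t\|^2+\|\nu_t\|_H^2 .
\end{equation}

\step{2}{The estimation error}
Let $\lambda=n\kappa_t/50$, so that $t\kappa_t/(100C)\le\lambda\le\lambda_n$. On $\mathcal E_t$ we have $V_n\succeq\lambda I$ and $\|V_n\|\le U_n\le\Pi^{11}n$. Lemma \ref{lem:lse} provides a variable $Z$ with $\E e^Z\le1$ such that, on $\mathcal E_t$,
\begin{equation}\label{eq:rate}
\eps_n^2\lesssim\frac{C\sigma^2}{t\kappa_t}\big(d\log(\Pi/\kappa_t)+Z_+\big),\qquad Z_+=\max(Z,0).
\end{equation}

\step{3}{The state}
Let $m=\lceil t/2\rceil$, $r=1-1/(4p)$ and $w_s=\eta_s+B\nu_s$. On $\mathcal E_t$, all rounds from $m$ on are CE rounds with accurate gains. Moreover $\sqrt p\,r^{t-m}\|x_m\|\le r^{t-m}(p\,\Pi^{11}t)^{1/2}\le1$, as $t$ is large. By Lemma \ref{lem:stable}(a), on $\mathcal E_t$,
\[
\|x_t\|\le X:=1+\sqrt p\sum_{s=m}^{t-1}r^{t-1-s}\|w_s\| .
\]
For large $t$ and $s\ge m$ we have $\|B\|\sigma_s\le1$, so each coordinate of $w_s$ has variance at most $2$ and is $2\sigma^2$-sub-gaussian. Thus $\E\|w_s\|^2\le2d_x$ and $\E\|w_s\|^4\le64\sigma^4d_x^2$. Since $\sum_{k\ge0}r^k=4p$, Minkowski's inequality gives
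\[
\E X^2\lesssim p^3d_x,\qquad(\E X^4)^{1/2}\lesssim\sigma^2p^3d_x .
\]
The inequality $z\le2e^{z/2}$ at $z=Z-4\log\sigma$ shows that $Z_+\le4\log\sigma+2\sigma^{-2}e^{Z/2}$. By the Cauchy--Schwarz inequality,
\[
\E[Z_+X^2]\le4\log(\sigma)\,\E X^2+2\sigma^{-2}(\E X^4)^{1/2}\lesssim p^3d_x\log\Pi .
\]

\step{4}{Summation}
Combining Step 3 with \eqref{eq:round} and \eqref{eq:rate}, we obtain for large $t$
\begin{equation}\label{eq:final}
\E\Delta_t\lesssim C\sigma^2p^6d_xd\;\frac{\log(\Pi/\kappa_t)}{t\kappa_t}+\E\|\nu_t\|_H^2+\frac M{t^2}.
\end{equation}
In Scenario I, $\sigma^2/(t\kappa_t)=9C_K^2/\sqrt{d_xt}$, and $\Pi/\kappa_t\le t$ for large $t$. Also $\E\|\nu_t\|_H^2=\sigma_t^2\tr H\le2\sigma^2C_B^2\,p\,d_u\sqrt{d_x/t}$. Theorem \ref{th:I} follows from \eqref{eq:regret} and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$.

In Scenario II, $\nu_t=0$, $\kappa_t\ge\mu^2/4$ and $\log(\Pi/\kappa_t)\lesssim\log\Pi$. Theorems \ref{th:B} and \ref{th:A} follow from \eqref{eq:regret} and $\sum_{t=2}^Tt^{-1}\le\log T$.
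\end{proof}

\section{Hysteresis Switching}\label{app:commit}

\begin{proof}[Proof of Proposition \ref{prop:commit}]
Let $m=\lfloor t^{1/b}\rfloor$ with $b=3+2\gamma$, so that $m^b\le t\le m^{2b}$ for large $t$. By Lemma \ref{lem:growth}, Proposition \ref{prop:excite} and \eqref{eq:rule}, the following hold w.o.p.:
\begin{itemize}
\item $U_m\le t$ and $N_t:=\sum_{s\le t}(\|\eta_s\|^2+\|\xi_s\|^2)\le\Pi^2t$;
\item every round $s\ge m$ passes the tests, and $K_s$ is accurate.
\end{itemize}
On this event, the gain $\widetilde K_s$ applied in a round $s\ge m$ is accurate if $\ell_s=1$, and equals $K_\circ$ if $\ell_s=0$. The dynamics read $x_{s+1}=(A+B\widetilde K_s)x_s+w_s$, where $\sum_{s<t}\|w_s\|^2\le2C_\circ^2N_t$. Split $[m,t)$ into its $k$ maximal intervals on which $\ell_s$ is constant. Applying Lemma \ref{lem:stable}(b) to each of them in turn gives
\begin{equation}\label{eq:runs}
S_t\le\Pi^{4k}\big(S_m+2C_\circ^2N_t\big)\le\Pi^{4k+4}\,t .
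\end{equation}
The interval $[m,m^{2b}]$ is covered by $\lceil\log_\beta(2b)\rceil$ intervals of the form $[m^{\beta^j},m^{\beta^{j+1}}]$. By Lemma \ref{lem:switch}, $k\le1+2\lceil\log_\beta(2b)\rceil$, a bound that depends only on $\gamma$. Hence $S_t\le Mt<\sigma^2d_x\,t^{1+\gamma/2}$ for large $t$. So, w.o.p., $\ell_t=1$ and $t$ is a CE round.

By \eqref{eq:rule}, it follows that w.o.p.\ $\ell_s=1$ for all $s\ge m$. Then \eqref{eq:runs} holds with $k=1$. Since $\|u_s\|^2\le8C_K^2\|x_s\|^2+2\|\xi_s\|^2$ for $s\ge m$, and $C_K\le\Pi/e$,
\[
U_t\le U_m+9C_K^2S_t+2N_t\le(1+9e^{-2}\Pi^{10}+2\Pi^2)\,t\le\Pi^{11}t .\qedhere
\]
\end{proof}

\section{The Least Squares Estimator}\label{app:lse}

The next lemma is the method of mixtures of \cite{PKL,APS}. We include its proof.

\begin{lemma}\label{lem:lse}
For every $n\ge1$ and $\lambda>0$ there is a random variable $Z$ with $\E e^Z\le1$ such that, whenever $V_n\succeq\lambda I$,
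\[
\eps_n^2\le\frac{8\sigma^2}{\lambda_{\min}(V_n)}\Big(d\log\frac{50\|V_n\|}{\lambda}+2Z\Big).
\]
\end{lemma}

\begin{proof}
Let $W=\sum_{s<n}y_s\eta_s^\top$, and let $v\in\mathbb R^{d_x}$ be a unit vector. The covariate $y_s$ is $\F_s$-measurable and $\eta_s$ is independent of $\F_s$. Hence $\E\exp(\theta^\top Wv-\frac{\sigma^2}2\theta^\top V_n\theta)\le1$ for every vector $\theta$. Averaging over $\theta\sim\mathcal N(0,(\sigma^2\lambda)^{-1}I)$ gives
\[
\E\Big[\det(I+V_n/\lambda)^{-1/2}\exp\Big(\frac{\|(V_n+\lambda I)^{-1/2}Wv\|^2}{2\sigma^2}\Big)\Big]\le1 .
\]
Let $\Gamma=\|(V_n+\lambda I)^{-1/2}W\|^2$. Then $\Gamma\le4\max_v\|(V_n+\lambda I)^{-1/2}Wv\|^2$, where $v$ ranges over a $\frac12$-net with at most $5^{d_x}$ points. Summing over the net shows that $\E e^Z\le1$ for
\[
Z=\frac\Gamma{8\sigma^2}-\frac12\log\det(I+V_n/\lambda)-d_x\log5 .
\]
If $V_n\succeq\lambda I$, then $V_n+\lambda I\preceq2V_n$. So \eqref{eq:error} gives $\eps_n^2\le2\Gamma/\lambda_{\min}(V_n)$, and also $\log\det(I+V_n/\lambda)\le d\log(2\|V_n\|/\lambda)$. Expressing $\Gamma$ through $Z$ completes the proof.
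\end{proof}

\section{Polynomial Growth}\label{app:growth}

\begin{lemma}\label{lem:growth}
Let $b=3+2\gamma$ and $N_t=\sum_{s\le t}(\|\eta_s\|^2+\|\xi_s\|^2)$. Then $(\E U_t^2)^{1/2}\le Mt^b$ for all $t\ge1$. Moreover, w.o.p., $N_t\le\Pi^2t$ and $U_t\le t^b$.
\end{lemma}

\begin{proof}
In a CE round, $\|K_s\|^2\le s^\gamma$ and $\|x_s\|^2\le S_s\le\sigma^2d_xs^{1+\gamma}$. In a fallback round, $u_s-K_\circ x_s=\xi_s$. So in every round,
\[
\|u_s-K_\circ x_s\|^2\le Ms^{1+2\gamma}+2\|\xi_s\|^2 .
\]
Write $x_{s+1}=(A+BK_\circ)x_s+w_s$ with $w_s=B(u_s-K_\circ x_s)+\eta_s$. Lemma \ref{lem:stable}(b) on $[0,t)$ gives $S_t\le M(t^{2+2\gamma}+N_t)$, and therefore $U_t\le M(t^{2+2\gamma}+N_t)$.

The vector $(\eta_s,\xi_s)$ has $d$ coordinates, if we omit $\xi_s=0$ when $B$ is known. Each is sub-gaussian with parameter at most $\sigma^2\sqrt{d_x}\le\Pi^2/(4d)$. By convexity of the exponential, $\E\exp((\|\eta_s\|^2+\|\xi_s\|^2)/\Pi^2)\le\sqrt2$. By independence, $\E e^{N_t/\Pi^2}\le2^{(t+1)/2}\le2^t$. Hence $\Pr(N_t>\Pi^2(t+z))\le(2/e)^te^{-z}$ for all $z\ge0$. The three claims follow.
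\end{proof}

\section{Control Theory}\label{app:control}

Both lemmas of this appendix are deterministic. We abbreviate $P=P_\star$.

\subsection{Perturbation of the optimal gain}

\begin{lemma}\label{lem:riccati}
Let $\Theta'=[A'\ B']$ and $\eps=\|\Theta'-\Theta\|\le1/(12p)$. Then $(A',B')$ is stabilizable, and its optimal gain $K'$ satisfies $\|H^{1/2}(K'-K_\star)\|\le9p^{3/2}\eps$.
\end{lemma}

For comparison, the bounds of \cite{SF} used in \cite{JP} give a right-hand side of order $p^4\eps$.

\begin{proof}
We first compare the value functions. Let $J=\left[\begin{smallmatrix}I\\K_\star\end{smallmatrix}\right]$ and $Q_\star=Q+K_\star^\top K_\star$, so that $L=\Theta J$. By \eqref{eq:lyap},
\begin{equation}\label{eq:norms}
I\preceq J^\top J\preceq Q_\star,\qquad\|J\|^2\le p,\qquad\|P^{1/2}L\|^2\le p .
\end{equation}
Hence $\|Lx\|_P\le\sqrt p\,\|x\|_{Q_\star}$ and $\|(\Theta'-\Theta)Jx\|_P\le\sqrt p\,\eps\|x\|_{Q_\star}$ for all $x$. Expanding the square and using \eqref{eq:lyap},
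\[
\|\Theta'Jx\|_P^2\le\|Lx\|_P^2+3p\eps\|x\|_{Q_\star}^2=\|x\|_P^2-(1-3p\eps)\|x\|_{Q_\star}^2 .
\]
Sum this inequality along the orbit of $x$ under $\Theta'J=A'+B'K_\star$. It shows that the total cost of $K_\star$ on the noiseless system $(A',B')$ is at most $\|x\|_P^2/(1-3p\eps)$. In particular every orbit tends to $0$, so $(A',B')$ is stabilizable. Its Riccati solution $P'$ satisfies
\[
P'\preceq(1-3p\eps)^{-1}P\preceq(1+4p\eps)P .
\]
The first inequality used only $3p\eps<1$. Now $p'=\|P'\|\le4p/3$, so $3p'\eps\le4p\eps\le1/3$. We may therefore exchange the two systems, which gives $(1-4p\eps)P\preceq P'$. Thus
\[
\|P^{-1/2}(P-P')P^{-1/2}\|\le4p\eps\qquad\text{and}\qquad P\preceq\tfrac32P' .
\]

We now compare the gains. Let $J'=\left[\begin{smallmatrix}I\\K'\end{smallmatrix}\right]$ and $L'=\Theta'J'$. By \eqref{eq:norms} for the system $(A',B')$, we have $\|J'\|^2\le p'$, $\|P'L'\|\le p'$ and $\|P^{1/2}L'\|^2\le\frac32p'\le2p$. The formulas for the two optimal gains give $K'=-(B')^\top P'L'$ and $H(K'-K_\star)=K'+B^\top P\Theta J'$. Therefore
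\[
H(K'-K_\star)=B^\top P(\Theta-\Theta')J'+B^\top(P-P')L'+(B-B')^\top P'L' .
\]
Multiply by $H^{-1/2}$, and use $\|H^{-1/2}B^\top P^{1/2}\|\le1$ and $\|H^{-1/2}\|\le1$. We obtain
\[
\|H^{1/2}(K'-K_\star)\|\le\sqrt{pp'}\,\eps+4p\eps\sqrt{2p}+p'\eps\le9p^{3/2}\eps .\qedhere
\]
\end{proof}

\subsection{Stability of each mode}

\begin{lemma}\label{lem:stable}
Suppose that $x_{s+1}=(A+B\widetilde K_s)x_s+w_s$ for $i\le s<j$, with arbitrary vectors $w_s$. Let $r=1-1/(4p)$.
\begin{itemize}
\item[(a)] If all the $\widetilde K_s$ are accurate, then $\|x_j\|\le\sqrt p\,\big(r^{j-i}\|x_i\|+\sum_{s=i}^{j-1}r^{j-1-s}\|w_s\|\big)$.
\item[(b)] If all the $\widetilde K_s$ are accurate, or all equal $K_\circ$, then $S_j\le\Pi^4\big(S_i+\sum_{s=i}^{j-1}\|w_s\|^2\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\|x\|\le\|x\|_P\le\sqrt p\,\|x\|$. By \eqref{eq:lyap}, $\|Lx\|_P^2\le\|x\|_P^2-\|x\|^2$, so $\|Lx\|_P\le(1-\frac1{2p})\|x\|_P$. Since $B^\top PB\preceq H$, an accurate gain $K$ satisfies $\|B(K-K_\star)x\|_P\le\|x\|_P/(4p)$. Thus $\|(A+BK)x\|_P\le r\|x\|_P$, and (a) follows by iteration.

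(b) Let $a_k=\sqrt p\,r^k$ in the first case and $a_k=\|(A+BK_\circ)^k\|$ in the second. Then $\sum_ka_k\le\max(4p^{3/2},\mathcal G_\circ)\le\Pi^2$. The sequence $(\|x_i\|,\dots,\|x_j\|)$ is bounded termwise by the convolution of $(a_k)$ with $(\|x_i\|,\|w_i\|,\dots,\|w_{j-1}\|)$. Young's convolution inequality gives
\[
\sum_{s=i}^j\|x_s\|^2\le\Pi^4\Big(\|x_i\|^2+\sum_{s=i}^{j-1}\|w_s\|^2\Big).
\]
Adding $\sum_{s<i}\|x_s\|^2$ to both sides proves (b).
\end{proof}

\end{document}
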